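\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bH}{\mathbf H}
\newcommand{\bs}{\mathbf s}
\newcommand{\res}{\operatorname{res}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[A short proof of a Hurwitz stability criterion]{A short proof of the Hurwitz stability criterion via rectangular block Hankel matrices for nonmonic matrix polynomials}
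\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ni, Hu and Zhan expressed the inertia of a column reduced matrix polynomial through two rectangular block Hankel matrices and a greatest common right divisor. They deduced that the polynomial is Hurwitz stable exactly when both matrices are positive definite. Their hypotheses are that the Markov parameters are Hermitian and that the highest column degree coefficient matrix is upper triangular. We give a short, self-contained proof of both theorems under the same hypotheses. The two Hankel matrices together form the Gram matrix of a Hermitian form that decreases along the solutions of one linear differential equation. The proof needs no B\'ezoutian matrices, no Popov forms and no distinction between even and odd degrees.
\end{abstract}

\maketitle

\section{Introduction}\label{SecIntro}

Let
\[
F(\lambda)=F_0\lambda^n+F_1\lambda^{n-1}+\cdots+F_n,\qquad F_k\in\C^{p\times p},\quad F_0\neq 0,
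\]
be a matrix polynomial of degree $n\geq1$ that is regular, meaning that $\det F(\lambda)\not\equiv0$. It is called Hurwitz stable if every zero of $\det F(\lambda)$ has negative real part. This is the condition under which all solutions of
\[
F_0y^{(n)}(t)+F_1y^{(n-1)}(t)+\cdots+F_ny(t)=0
\]
decay as $t\to+\infty$. We allow $F_0$ to be singular, as it is for differential-algebraic systems.

For a real scalar polynomial, stability can be read off from the definiteness of two Hankel matrices of Markov parameters \cite[Chapter XV, Theorem 17]{Gan}. Zhan and Dyachenko \cite[Theorems 3.5 and 4.4]{ZD} carried this test, along with an inertia formula, over to monic matrix polynomials with Hermitian Markov parameters. Ni, Hu and Zhan \cite[Theorems 4.8 and 4.9]{NHZ} then removed the monic assumption. They split a column reduced polynomial as $F=D+S$ according to the parity of each column degree, and cut the Markov parameters down to the rectangular blocks of two Hankel matrices $\bH_0$ and $\bH_1$. Suppose that the Markov parameters are Hermitian and the highest column degree coefficient matrix is upper triangular. Their theorems say that the inertia of $F$ is determined by $\bH_0$, $\bH_1$ and a greatest common right divisor $G$ of $D$ and $S$, and that $F$ is Hurwitz stable if and only if $\bH_0$ and $\bH_1$ are positive definite.

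The proofs of these two theorems known to us go through B\'ezoutian matrices. In \cite{NHZ} the eigenvalues are counted by the theorem of Lerer and Tismenetsky \cite[Theorem 2.1]{LT} on the Anderson--Jury B\'ezoutian. That matrix is compressed to a finite B\'ezoutian, which is shown to be congruent to a finite Hankel matrix by means of the Popov form and the factorizations of Van Barel, Pt\'ak and Vav\v{r}\'in \cite{BPV}. The monic case in \cite{ZD} rests on the same theorem of \cite{LT}, and Choque-Rivero \cite{CR} proves the stability of Hurwitz-type matrix polynomials by factoring the B\'ezoutian explicitly. The recent refinements by Zhan, Ni, Ke and Hu \cite{ZNKH} take the inertia formula of \cite{NHZ} as their starting point.

In this paper we work with the Hankel matrices directly. The function $W=SD^{-1}$ defines a Hermitian form on the space of vector polynomials $u$, taken modulo those for which $Wu$ is a polynomial. On this space we consider the operator
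\[
Tu=\lambda u-\res(Wu),
\]
where $\res$ is the coefficient of $\lambda^{-1}$ at infinity. The proof consists of three observations.
\begin{enumerate}
\item[(i)] The characteristic polynomial of $T$ is a constant multiple of $\det F/\det G$ (see Lemma \ref{LemChar}).
\item[(ii)] The form strictly decreases along every nonzero solution of $\dot x=Tx$ (see Proposition \ref{ProSign}).
\item[(iii)] The matrix $\bH_0\oplus\bH_1$ is the Gram matrix of a spanning family of monomials (see Lemma \ref{LemGram}).
\end{enumerate}
The inertia formula and the stability criterion follow by counting dimensions (see Theorems \ref{ThmInertia} and \ref{ThmHurwitz}). We use no result of \cite{NHZ} and quote no root-location theorem. Beyond elementary linear algebra, only the B\'ezout identity and the Smith form are needed.

The tools are classical. Locating roots by Lyapunov's method is the approach of Parks \cite{Parks}. Datta \cite{Datta} applied it to Hankel matrices of scalar Markov parameters, and Willems and Fuhrmann \cite{WF} developed it for higher-order systems. The quotient space is the module-theoretic realization of Kalman and Fuhrmann; for it, and for the Hankel form of a symmetric transfer function, see \cite{Fuh76,Fuh83}. The operator $T$ is the result of unit negative feedback around $W$, a point of view related to the lossless positive real test of Anderson and Bitmead \cite{AB}. The sign argument in Proposition \ref{ProSign} is a case of the inertia theorem of Chen \cite{Chen} and Wimmer \cite{Wim} (see also \cite{CS}), which we prove in the few lines it takes. Our contribution is to combine these tools so that $\bH_0$ and $\bH_1$ themselves give the Lyapunov function, whatever the column degrees and the common divisor may be.

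Section \ref{SecPre} fixes the notation. Section \ref{SecForm} establishes (i) and (ii). Subsection \ref{SubMarkov} recalls the construction of $\bH_0$ and $\bH_1$ and establishes (iii), and Subsection \ref{SubMain} proves the two theorems and gives an example.

\section{Preliminaries}\label{SecPre}

We write $\cP:=\C[\lambda]^{p\times1}$ for the space of vector polynomials and $e_1,\ldots,e_p$ for the standard basis of $\C^p$. For a matrix $M$, the submatrix with row indices in $\mathcal I$ and column indices in $\cJ$ is $M_{\mathcal I}^{\cJ}$. If $M$ is Hermitian, $\pi(M)$, $\nu(M)$ and $\delta(M)$ count its positive, negative and zero eigenvalues. An empty matrix is regarded as positive definite. For a regular matrix polynomial $F$, the numbers of zeros of $\det F$ with negative, positive and zero real part, counted with multiplicity, are $\gamma'_-(F)$, $\gamma'_+(F)$ and $\gamma'_0(F)$.

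For a rational matrix $R$, let $R^\sim(\lambda):=R(-\bar\lambda)^*$, and let $\res R$ be the coefficient of $\lambda^{-1}$ in the Laurent expansion of $R$ at infinity. Then
\[
(RQ)^\sim=Q^\sim R^\sim,\qquad (\res R)^*=-\res (R^\sim).
\]
We call $R$ strictly proper if $R(\lambda)\to0$ as $\lambda\to\infty$.

Let $F$ be regular and let $n_k$ be the degree of its $k$-th column. The highest column degree coefficient matrix of $F$ is
\[
F_{\rm hcdc}:=\lim_{\lambda\to\infty}F(\lambda)\Lambda(\lambda)^{-1},\qquad \Lambda(\lambda):=\diag(\lambda^{n_1},\ldots,\lambda^{n_p}).
\]
If it is nonsingular, $F$ is called column reduced, and then $\deg\det F=n_1+\cdots+n_p$.

A greatest common right divisor (GCRD) of $D,S\in\C[\lambda]^{p\times p}$ is a common right divisor that is a left multiple of every other one. We need two textbook facts (see, e.g., \cite[Section 6.3]{Kai}).
\begin{enumerate}
\item[(P1)] If $D$ is regular and $G$ is a GCRD of $D$ and $S$, then $G$ is regular and $G=UD+VS$ for some $U,V\in\C[\lambda]^{p\times p}$.
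\item[(P2)] If $P\in\C[\lambda]^{p\times p}$ is regular, then $\cP/P\cP$ is finite dimensional, and the characteristic polynomial of multiplication by $\lambda$ on it is a nonzero constant multiple of $\det P$.
\end{enumerate}
For (P1), a basis of the $\C[\lambda]$-module generated by the rows of $D$ and $S$ gives a common right divisor of the form $U_0D+V_0S$. The matrix $G$ is a left multiple of it, and $\det G$ divides $\det D$. For (P2), the Smith form reduces the statement to $p=1$, where the operator is given by the companion matrix.

\section{The Hankel form and a Lyapunov identity}\label{SecForm}

Throughout this section, $D,S\in\C[\lambda]^{p\times p}$ are such that $D$ is regular and
\begin{equation}\label{EqW}
W:=SD^{-1}\ \text{ is strictly proper},\qquad W^\sim=-W.
\end{equation}
We put $F:=D+S$ and let $G$ be a GCRD of $D$ and $S$. Define
\[
\cK:=\{u\in\cP: Wu\in\cP\},\qquad \cX:=\cP/\cK,\qquad [u,v]:=\res(v^\sim Wu)\quad(u,v\in\cP).
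\]
The form $[\cdot,\cdot]$ is Hermitian, because $\overline{[u,v]}=-\res(u^\sim W^\sim v)=[v,u]$. It vanishes when $u\in\cK$, so it is well defined on $\cX$. The maps
\[
Au:=\lambda u,\qquad Bc:=c\quad(c\in\C^p),\qquad Cu:=\res(Wu)
\]
likewise induce maps $A:\cX\to\cX$, $B:\C^p\to\cX$ and $C:\cX\to\C^p$. Set
\[
T:=A-BC.
\]

\begin{lemma}\label{LemChar}
The space $\cX$ is finite dimensional, and for some constant $\kappa\neq0$,
\[
\det(zI-T)=\kappa\,\frac{\det F(z)}{\det G(z)}.
\]
\end{lemma}

\begin{proof}
Write $D=D_1G$ and $S=S_1G$. Then $W=S_1D_1^{-1}$, so $D_1\cP\subseteq\cK$. By (P1), $UD_1+VS_1=I$, so every $u\in\cK$ satisfies $D_1^{-1}u=Uu+VWu\in\cP$. Hence $\cK=D_1\cP$. By (P2), $\cX$ is finite dimensional and $\det(zI-A)=\kappa\det D_1(z)$.

The matrix $CA^jB=\res(\lambda^jW)$ is the coefficient of $\lambda^{-j-1}$ in $W$. Thus $C(zI-A)^{-1}B=W(z)$ for large $|z|$. The identity $\det(I+XY)=\det(I+YX)$ now gives
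\[
\det(zI-T)=\det(zI-A)\det\bigl(I+W(z)\bigr)=\kappa\det D_1(z)\,\frac{\det F(z)}{\det D(z)}=\kappa\,\frac{\det F(z)}{\det G(z)}.\qedhere
\]
\end{proof}

Let $\cX_-$ and $\cX_+$ be the sums of the generalized eigenspaces of $T$ for the eigenvalues with negative and positive real part, respectively.

\begin{proposition}\label{ProSign}
The operator $T$ has no eigenvalue on $\ii\R$, so that $\cX=\cX_-\oplus\cX_+$. The form $[\cdot,\cdot]$ is positive definite on $\cX_-$ and negative definite on $\cX_+$.
\end{proposition}

\begin{proof}
Since $\lambda^\sim=-\lambda$, we have $[Ax,x]+[x,Ax]=0$. Also $[x,Bc]=c^*Cx$. These give the Lyapunov identity
\begin{equation}\label{EqLyap}
[Tx,x]+[x,Tx]=-2\|Cx\|^2,\qquad x\in\cX.
\end{equation}
Fix $x\neq0$ and put $\varphi(t):=[e^{tT}x,e^{tT}x]$. By \eqref{EqLyap}, $\varphi'(t)=-2\|Ce^{tT}x\|^2$.

Suppose that the analytic function $Ce^{tT}x$ vanishes on an interval. Then $CT^jx=0$ for all $j\geq0$. By induction $T^jx=A^jx$, and so $CA^jx=0$ for all $j\ge0$. For a representative $u$ of $x$, this says that $Wu$ contains no negative powers of $\lambda$. Hence $u\in\cK$, contrary to $x\neq0$. Therefore $\varphi$ is strictly decreasing.

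An eigenvector $x$ with eigenvalue on $\ii\R$ would make $\varphi$ constant, so there is none. If $x\in\cX_-$, then $\varphi(t)\to0$ as $t\to+\infty$, so $[x,x]=\varphi(0)>0$. If $x\in\cX_+$, then $\varphi(t)\to0$ as $t\to-\infty$, so $[x,x]<0$.
\end{proof}

\section{Hurwitz stability of column reduced matrix polynomials}\label{SecMain}

From now on, $F\in\C[\lambda]^{p\times p}$ is column reduced, of degree $n\geq1$ and with column degrees $n_1,\ldots,n_p\geq0$. We put $N:=n_1+\cdots+n_p=\deg\det F$.

\subsection{Markov parameters and rectangular block Hankel matrices}\label{SubMarkov}

We first restate the construction of \cite[Subsection 4.1]{NHZ}. With $E:=\diag((-1)^{n_1},\ldots,(-1)^{n_p})$, define $D$ and $S$ by
\begin{equation}\label{EqDS}
F(\lambda)=D(\lambda)+S(\lambda),\qquad F(-\lambda)E=D(\lambda)-S(\lambda).
\end{equation}
In column $k$, the polynomial $D$ collects the powers of $\lambda$ with the parity of $n_k$, and $S$ collects the others. As $\lambda\to\infty$ we have $D\Lambda^{-1}\to F_{\rm hcdc}$ and $S\Lambda^{-1}\to0$. Hence $D$ is regular and $W:=SD^{-1}$ is strictly proper. Moreover $D(-\lambda)=D(\lambda)E$ and $S(-\lambda)=-S(\lambda)E$, so $W$ is odd. The Markov parameters $\bs_k$ of $F$ are defined by
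\begin{equation}\label{EqMarkov}
W(\lambda)=\sum_{k=0}^\infty(-1)^k\bs_k\lambda^{-2k-1},\qquad\lambda\to\infty.
\end{equation}
Let $\cJ_j:=\{k:n_k>j\}$. The rectangular block Hankel matrices of $F$ are
\begin{equation}\label{EqHankel}
\bH_0:=\Bigl((\bs_{i+j})_{\cJ_{2i}}^{\cJ_{2j}}\Bigr)_{i,j=0}^{\lceil n/2\rceil-1},\qquad
\bH_1:=\Bigl((\bs_{i+j+1})_{\cJ_{2i+1}}^{\cJ_{2j+1}}\Bigr)_{i,j=0}^{\lfloor n/2\rfloor-1}.
\end{equation}
They involve only $\bs_0,\ldots,\bs_{n-1}$, and their orders add up to $N$.

\begin{remark}\label{RemDictionary}
These are the objects of \cite{NHZ}. There $D(\lambda)=F_d(\lambda^2)\alpha(\lambda)$ and $S(\lambda)=\lambda^{-1}F_s(\lambda^2)\alpha(\lambda)$ with a diagonal matrix $\alpha$, and the $\bs_k$ are defined by $F_s(\lambda)F_d(\lambda)^{-1}=\sum_k(-1)^k\bs_k\lambda^{-k}$. This is \eqref{EqMarkov}. The index sets used there are
\[
\widetilde{\mathcal I}_i=\{k:i<\lceil n_k/2\rceil\}=\cJ_{2i},\qquad \mathcal I_i=\{k:i<\lfloor n_k/2\rfloor\}=\cJ_{2i+1},
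\]
so $\bH_0$ and $\bH_1$ are the matrices $\bH_0^{\mathscr S}$ and $\bH_1^{\mathscr S}$ of \cite{NHZ}, with empty blocks omitted. The sequence assumed Hermitian in \cite{NHZ} is $\mathscr S=(\bs_k)_{k=0}^{l}$, where $l$ is $n-1$ or $n$. That assumption implies the one made below.
\end{remark}

\begin{lemma}\label{LemSym}
If $\bs_0,\ldots,\bs_{n-1}$ are Hermitian, then $W^\sim=-W$.
\end{lemma}

\begin{proof}
By \eqref{EqMarkov}, $W+W^\sim=\sum_k(-1)^k(\bs_k-\bs_k^*)\lambda^{-2k-1}=O(\lambda^{-2n-1})$. Since $\deg D=n$, the matrix polynomial $D^\sim S+S^\sim D=D^\sim(W+W^\sim)D$ is $O(\lambda^{-1})$, hence zero. As $D$ is regular, $W+W^\sim=0$.
\end{proof}

Under this hypothesis \eqref{EqW} holds, and we may use the space $\cX$, the form and the operator $T$ of Section \ref{SecForm}.

\begin{lemma}\label{LemGram}
Let $F_{\rm hcdc}$ be nonsingular and upper triangular, and let $\bs_0,\ldots,\bs_{n-1}$ be Hermitian. Then the $N$ vectors
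\[
w_{j,k}:=(\ii\lambda)^je_k,\qquad 1\leq k\leq p,\quad 0\leq j<n_k,
\]
span $\cX$. In a suitable order, their Gram matrix is $\bH_0\oplus\bH_1$.
\end{lemma}

\begin{proof}
Order all monomials $\lambda^je_k$ first by $j$ and then by $k$. If $j\geq n_k$, then $\lambda^{j-n_k}De_k$ lies in $\cK$. By the triangularity of $F_{\rm hcdc}$, it equals a nonzero multiple of $\lambda^je_k$ plus a combination of earlier monomials. By induction, the monomials with $j<n_k$ span $\cX$.

Since $(\ii\lambda)^\sim=\ii\lambda$, the expansion \eqref{EqMarkov} gives
\[
[w_{j,b},w_{r,a}]=e_a^*\res\bigl((\ii\lambda)^{r+j}W\bigr)e_b=
\begin{cases}
e_a^*\,\bs_{(r+j)/2}\,e_b,& r+j\text{ even},\\
0,& r+j\text{ odd}.
\end{cases}
\]
Listing the vectors with even exponents before those with odd exponents yields the two matrices in \eqref{EqHankel}.
\end{proof}

\subsection{Inertia formula and stability criterion}\label{SubMain}

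We can now prove \cite[Theorems 4.8 and 4.9]{NHZ}.

\begin{theorem}\label{ThmInertia}
Let $F\in\C[\lambda]^{p\times p}$ have degree $n\geq1$. Suppose that $F_{\rm hcdc}$ is nonsingular and upper triangular and that $\bs_0,\ldots,\bs_{n-1}$ are Hermitian. If $G$ is a GCRD of the polynomials $D$ and $S$ in \eqref{EqDS}, then
\begin{align*}
\gamma'_-(F)&=\pi(\bH_0)+\pi(\bH_1)+\gamma'_-(G),\\
\gamma'_+(F)&=\nu(\bH_0)+\nu(\bH_1)+\gamma'_+(G),\\
\gamma'_0(F)&=\delta(\bH_0)+\delta(\bH_1)-\gamma'_+(G)-\gamma'_-(G).
\end{align*}
\end{theorem}

\begin{proof}
Put $\bH:=\bH_0\oplus\bH_1$. Lemma \ref{LemGram} provides a linear surjection $\Phi:\C^N\to\cX$ with $\eta^*\bH\xi=[\Phi\xi,\Phi\eta]$. By Proposition \ref{ProSign}, $\bH$ is positive definite on a subspace of dimension $\dim\cX_-$ and negative definite on one of dimension $\dim\cX_+$. It also annihilates $\ker\Phi$, which has dimension $N-\dim\cX$. These three dimensions are lower bounds for $\pi(\bH)$, $\nu(\bH)$ and $\delta(\bH)$, and they add up to $N$. So all three bounds are attained, and Lemma \ref{LemChar} gives
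\begin{align*}
\pi(\bH)&=\dim\cX_-=\gamma'_-(F)-\gamma'_-(G),\\
\nu(\bH)&=\dim\cX_+=\gamma'_+(F)-\gamma'_+(G),\\
\delta(\bH)&=N-\dim\cX=\deg\det G.
\end{align*}
Finally, $T$ has no eigenvalue on $\ii\R$, so $\gamma'_0(F)=\gamma'_0(G)=\deg\det G-\gamma'_+(G)-\gamma'_-(G)$.
\end{proof}

\begin{theorem}\label{ThmHurwitz}
Under the hypotheses of Theorem \ref{ThmInertia}, $F$ is Hurwitz stable if and only if $\bH_0$ and $\bH_1$ are both positive definite.
\end{theorem}

\begin{proof}
If both matrices are positive definite, Theorem \ref{ThmInertia} gives $\gamma'_-(F)\geq N=\deg\det F$, so $F$ is Hurwitz stable.

Conversely, let $F$ be Hurwitz stable. Then $\det F(\lambda)$ and $\det F(-\lambda)$ have no common zero. By \eqref{EqDS}, $\det G$ divides both, so it is constant. Theorem \ref{ThmInertia} then gives $\pi(\bH_0)+\pi(\bH_1)=\gamma'_-(F)=N$, so both matrices are positive definite.
\end{proof}

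\begin{remark}
If $F$ is monic, then $\cJ_j=\{1,\ldots,p\}$ for $j<n$, and Theorem \ref{ThmHurwitz} is the criterion of \cite[Theorem 4.4]{ZD}. The identity $\delta(\bH)=\deg\det G$, obtained along the way, is also a consequence of \cite[Proposition 3.1]{ZNKH}.
\end{remark}

\begin{remark}
Triangularity is used only for the spanning property in Lemma \ref{LemGram}. As in \cite{NHZ}, it can be arranged by replacing $F$ with $Q^*F$ for a unitary $Q$. This replaces $\bs_k$ with $Q^*\bs_kQ$ and so preserves the Hermitian hypothesis. The step cannot be skipped. The polynomial
\[
F(\lambda)=\begin{bmatrix}0&1\\ \lambda+1&0\end{bmatrix}
\]
is column reduced and Hurwitz stable, with $W=\diag(0,\lambda^{-1})$, yet $\bH_0=[0]$. Here the only listed monomial, $e_1$, lies in $\cK$.
\end{remark}

\begin{example}
For $a\in\R$, let
\[
F(\lambda)=\begin{bmatrix}\lambda^2+2\lambda+a&1\\ \lambda-a&\lambda+1\end{bmatrix},\quad\text{so that}\quad
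D=\begin{bmatrix}\lambda^2+a&0\\-a&\lambda\end{bmatrix},\quad S=\begin{bmatrix}2\lambda&1\\ \lambda&1\end{bmatrix}.
\]
The column degrees are $2$ and $1$, and $F_{\rm hcdc}=I$. One finds
\[
W=\frac1\lambda\begin{bmatrix}1&1\\1&1\end{bmatrix}+\frac{\lambda}{\lambda^2+a}\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
\bH_0=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad\bH_1=[a].
\]
By Theorem \ref{ThmHurwitz}, $F$ is Hurwitz stable if and only if $a>0$. For $a\neq0$, the vectors $e_1,e_2,\lambda e_1$ form a basis of $\cX$ with Gram matrix $\bH=\bH_0\oplus\bH_1$. In this basis,
\[
T=\begin{bmatrix}-2&-1&-a\\-1&-1&a\\1&0&0\end{bmatrix},\qquad C=\begin{bmatrix}2&1&0\\1&1&0\end{bmatrix}.
\]
Direct multiplication confirms \eqref{EqLyap} in the form $T^*\bH+\bH T=-2C^*C$. In agreement with Lemma \ref{LemChar},
\[
\det(zI-T)=z^3+3z^2+(a+1)z+2a=\det F(z).
\]
\end{example}

\end{document}
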